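# The Communication Cost of Compositional Barrier Controllers for Stochastic Hybrid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional barrier methods give each subsystem of a stochastic network a local controller for each reachability task of an automaton. Switching between these controllers, however, is triggered by a global event. We determine how many instantaneous broadcasts the switching requires when the subsystem noises are independent. For two consecutive tasks with certified bounds $\delta_1$ and $\delta_2$, centralized switching keeps the violation probability below $\delta_1\delta_2$, while $\delta_2$ is attainable without communication. For fixed $\delta_1<\bar\delta<1$ and $\delta_2\to0$, we prove that $\Theta(\log^2(1/\delta_2))$ broadcasts are necessary and sufficient to attain $\bar\delta\delta_2$, in the worst case over networks satisfying the small-gain hypotheses of Nejati, Soudjani and Zamani. The upper bound does not depend on the number of subsystems, the gains or the horizon. The lower bound holds for every distributed controller, on networks with nonlinear gains and a vanishing small-gain margin. We also give upper bounds for longer task sequences with bounded barrier functions, and for networks with a fixed margin.

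## 1. Introduction

**Motivations and State of the Art.** Nejati, Soudjani and Zamani [NSZ] control networks of continuous-time stochastic hybrid systems against automaton specifications. Following [JSZ], they split the specification into reachability tasks. Each task is solved by local feedback laws and a sum of local barrier functions, and the task bounds are multiplied along the runs of the automaton.

The mechanism that selects among the local feedback laws is centralized. It reads the label of the full state, which records whether all $N$ subsystems lie in given sets at the same instant. To our knowledge, neither [NSZ] nor the later compositional schemes [ALZ1, ALZ2] quantify the communication involved.

The question already arises when a violation means visiting a region $X^1$ and then a region $X^2$. The switching mechanism guarantees $\delta_1\delta_2$. Running the second controller from the start guarantees $\delta_2$ with no communication. We ask what the factor $\delta_1$ costs.

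**Contributions.**

1. We attain $(1+\epsilon)\delta_1\delta_2$ with $O_\epsilon(\log^2(1/(\delta_1\delta_2)))$ broadcasts on every sample path (Theorem 5.1). Subsystems report random samples of their noise intensity, so the movement of barrier value between them never has to be followed.
2. We construct networks meeting the hypotheses of [NSZ] on which improving $\delta_2$ by any constant factor takes $\Omega(\log^2(1/\delta_2))$ broadcasts (Theorem 5.2). The controller may know the model, randomize, send messages of any length, and draw conclusions from silence.
3. We extend the upper bound to longer sequences with bounded barrier functions (Theorem 5.4). We also show that a fixed small-gain margin removes the dependence on $\delta_2$ (Theorem 4.3). For general automata, our message bound holds only outside an event of probability close to the first task's bound (Remark 5.5).

All proofs are in the Appendix.

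**Related Work.** Detecting a conjunction of local predicates [GW] and decentralized temporal-logic monitoring [BF] have been studied without stochastic certificates. The closest quantitative results concern distributed functional monitoring. Cormode, Muthukrishnan and Yi [CMY] detect a threshold crossing of a *monotone* sum with a number of random signals independent of the number of sites. We borrow their sampling idea. Non-monotone sums are costly in the worst case [ABC], and the bounds in [LRV, FO] grow with the length or variability of the stream. Those works count messages exchanged with a coordinator, whereas we count broadcasts.

A barrier function is not monotone, and the number of oscillations of its summands is not bounded in terms of $\delta_1$. We therefore apply sampling to its quadratic variation, using an exponential supermartingale in the manner of Freedman [F].

## 2. Stochastic Hybrid Networks and Barrier Certificates

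### 2.1. Notation and Preliminaries

We write $s_+=\max\{s,0\}$ and denote the horizon by $T$. We use two standard inequalities. If $Y$ is a nonnegative càdlàg local supermartingale and $\sigma$ is a stopping time, Ville's inequality gives
$$\Pr\{\sup_{t\ge\sigma}Y(t)\ge a\mid\mathcal F_\sigma\}\le Y(\sigma)/a .$$
If $X$ is Poisson with mean $a$, then
$$\Pr\{|X-a|\ge x\}\le 2e^{-x^2/(2(a+x))}.\tag{2.1}$$

### 2.2. Networks

As in [NSZ], subsystem $i\in\{1,\dots,N\}$ obeys
$$d\xi_i=f_{i,\mathbf p_i}(\xi_i,\nu_i,w_i)\,dt+\sigma_{i,\mathbf p_i}(\xi_i)\,d\mathbb W_i+\rho_{i,\mathbf p_i}(\xi_i)\,d\mathbb P_i ,$$
with Lipschitz coefficients. The mode $\mathbf p_i$ switches at bounded rates depending on $\xi_i$. The Brownian motions, Poisson processes and switching noises are mutually independent.

The output is $h_i=[h_{i1};\dots;h_{iN}]$ with $h_{ii}(x_i)=x_i$. The internal input $w_i$ collects $h_{ji}(\xi_j)$ for $j\neq i$. We write $j\to i$ if $j\ne i$ and $h_{ji}\not\equiv0$. The generator, including mode switches, is $\mathcal G$. Closed loops are assumed to have non-exploding càdlàg solutions in the state set.

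### 2.3. Certificates

A *task* is a pair $(X_0,X_u)$ of disjoint closed sets.

**Definition 2.1.** An *additive certificate of value* $\delta$ consists of local feedback laws $\nu_i(x_i,\mathbf p_i)$, nonnegative $C^2$ functions $\mathcal B_i(x_i,\mathbf p_i)$, and weights $\mu_i>0$, such that $\mathcal B=\sum_i\mu_i\mathcal B_i$ satisfies
$$\mathcal B\le\gamma\text{ on }X_0,\qquad \mathcal B\ge\lambda\text{ on }X_u,\qquad \mathcal G\mathcal B\le\psi,\qquad \frac{\gamma+\psi T}{\lambda}\le\delta$$
for some $\gamma,\psi\ge0$ and $\lambda>0$.

**Definition 2.2.** It is a *small-gain certificate* if $X_0=\prod_iX_{0_i}$, $X_u=\prod_iX_{u_i}$, $(\gamma,\lambda,\psi)=\sum_i\mu_i(\gamma_i,\lambda_i,\psi_i)$ with nonnegative local constants, and:

- (C1) $\mathcal B_i\ge\alpha_i(\|h_i\|^2)$ everywhere, $\mathcal B_i\le\gamma_i$ on $X_{0_i}$, and $\mathcal B_i\ge\lambda_i$ on $X_{u_i}$.
- (C2) $\mathcal G\mathcal B_i\le-\kappa_i(\mathcal B_i)+\rho_{\mathrm{int},i}(\|w_i\|^2)+\psi_i$ for all states and internal inputs.
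- (C3) $\kappa_i\ge\hat\lambda_i\hat\gamma_i$. If $j\to i$, then $\rho_{\mathrm{int},i}((N-1)\alpha_j^{-1}(s))\le\hat\delta_{ij}\hat\gamma_j(s)$ for all $s\ge0$; otherwise $\hat\delta_{ij}=0$.
- (C4) $\mu^\top(\Delta-\Lambda)<0$, where $\Lambda=\mathrm{diag}(\hat\lambda_i)$ and $\Delta=(\hat\delta_{ij})$.

Here $\alpha_i,\kappa_i,\hat\gamma_i\in\mathcal K_\infty$ and $\rho_{\mathrm{int},i}\in\mathcal K_\infty\cup\{0\}$.

These are the hypotheses of [NSZ, Theorem 4.2], with mode indices suppressed. The proof of that theorem derives from them
$$\mathcal G\mathcal B_i\le-\hat\lambda_i\hat\gamma_i(\mathcal B_i)+\sum_j\hat\delta_{ij}\hat\gamma_j(\mathcal B_j)+\psi_i.\tag{2.2}$$

For an additive certificate, put
$$b_i(t)=\frac{\mu_i\mathcal B_i(\xi_i(t),\mathbf p_i(t))}{\lambda}+\frac{\psi(T-t)}{N\lambda},\qquad Z=\sum_ib_i .$$
Under the certificate's feedback, $Z$ is a nonnegative local supermartingale on $[0,T]$. It is at most $\delta$ on $X_0$ and at least $1$ on $X_u$. Hence $X_u$ is reached from $X_0$ with probability at most $\delta$.

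**Remark 2.3.** For $\delta=(\gamma+\psi T)/\lambda$, the task bound in [NSZ, Theorem 3.8] lies between $\delta e^{-\delta}$ and $\delta$. We work with $\delta$ throughout.

## 3. Specifications and Distributed Control Policies

A *sequential specification with $r$ tasks* is given by disjoint closed regions $X^0,\dots,X^r$. A path starting in $X^0$ violates it by visiting $X^1,\dots,X^r$ in this order within $[0,T]$. The tasks are $(X^{l-1},X^l)$. If they have certificates of values $\delta_l$, the switching mechanism of [NSZ, Theorem 6.2] guarantees $\prod_l\delta_l$.

**Definition 3.1.** In a *distributed policy*, each subsystem observes the time, its own state, mode and internal input, private and shared randomness, and all earlier broadcasts. Its control input is a non-anticipative function of these observations.

Given the broadcasts so far, each subsystem selects a stopping time of its observations and a message to send at that time. The earliest message is broadcast instantly, with ties broken by index, and the selection is repeated. Successive broadcasts may occur at the same instant. The policy has *budget* $m$ if every sample path contains at most $m$ broadcasts.

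> **Problem 3.2.** Let $0<\delta_1<\bar\delta<1$. Find the least number $m^*(\delta_1,\bar\delta,\delta_2)$ with the following property: for every network, horizon and two-task specification having small-gain certificates of values $\delta_1$ and $\delta_2$, some distributed policy with budget $m^*$ has violation probability at most $\bar\delta\delta_2$.

## 4. Construction of Warning Protocols

A *warning protocol* for a task runs under that task's feedback and may raise an alarm at a time determined by the broadcasts. A *miss* is a visit to $X_u$ within $[0,T]$ strictly before any alarm.

Let $s_i^2$ be the rate of continuous quadratic variation of $b_i$. Let $J_i(dz)$ be the rate measure of its jumps, caused by resets or mode switches. Both are functions of $(\xi_i,\mathbf p_i)$, so subsystem $i$ knows them. Given $\eta\in(0,1/8]$, $H\ge1$ and an integer $L\ge1$, set
$$\theta=\frac{2L}{\eta},\qquad D=\frac{4HL}{\eta^2},\qquad K=\Big\lceil\frac{32H^2L}{\eta^3}\Big\rceil,\qquad v_i=s_i^2+\int_{z\le1/\theta}z^2J_i(dz).$$

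**Ticks.** Using private randomness, subsystem $i$ broadcasts ticks of weight $1$ at rate $2\theta^2v_i$. Whenever $b_i$ jumps by $z>1/\theta$, it also broadcasts one tick of weight $\lceil\theta z\rceil$. Let $W(t)$ be the total weight sent by time $t$.

**Epochs.** Put $t_0=0$, and let $t_k$ be the first time at which $W(t)-W(t_{k-1})\ge L$. The $k$-th epoch is $[t_{k-1},t_k)$. Completing an epoch takes at most $L$ broadcasts.

**Polls.** Each subsystem draws a Poisson number with mean $Db_i$ and broadcasts it if it is nonzero. Replies stop once their sum reaches $HD$. The poll returns $\min\{\text{sum}/D,H\}$ and takes at most $\lceil HD\rceil$ broadcasts. It is *accurate* if the result differs from $\min\{Z,H\}$ by less than $\eta$.

**Lemma 4.1.** *For every additive certificate, the following hold.*

(a) *For every stopping time $\sigma$, with conditional probability at least $1-e^{-L}$ we have $Z(t)<Z(\sigma)+\eta$ for all $t\ge\sigma$ in the epoch containing $\sigma$.*

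(b) *Let $\tau=T\wedge\inf\{t:Z(t)>H\}$. The expected number of epochs completed by time $\tau$ is at most $\eta KZ(0)/H$.*

(c) *Each poll is accurate with conditional probability at least $1-2e^{-L}$.*

**Theorem 4.2.** *Let a task have an additive certificate of value $\delta$, and let $\eta\in(0,1/8]$ and $\beta\in(0,1)$. There is a warning protocol with budget*
$$O\big(\eta^{-5}\log^2(1/(\eta\beta))\big)$$
*that, from every state in $X_0$, has miss probability at most $\beta$ and alarm probability at most $(1+7\eta)\delta$. The implied constant is absolute.*

When the small-gain condition holds with a margin, misses can be excluded altogether.

**Theorem 4.3.** *Let a task have a small-gain certificate of value $\delta$ with $\mu^\top\Delta\le\varrho\,\mu^\top\Lambda$, where $0\le\varrho<1$. For $\eta\in(0,1/8]$, there is a warning protocol with no misses, alarm probability at most $(1+7\eta)\delta$ from $X_0$, and budget*
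$$O\Big(\frac{1}{\eta^3(1-\varrho)}\log\frac1{\eta(1-\varrho)}\Big).$$

## 5. Communication Required by the Control Policy

**Theorem 5.1.** *Let a two-task specification have additive certificates of values $\delta_1,\delta_2\in(0,1)$. For $\eta\in(0,1/8]$, some distributed policy with budget $O(\eta^{-5}\log^2(1/(\eta\delta_1\delta_2)))$ has violation probability at most $(1+8\eta)\delta_1\delta_2$. If the first certificate satisfies the hypothesis of Theorem 4.3, the budget of that theorem also suffices.*

This policy never evaluates the global label and never measures an internal input.

**Theorem 5.2.** *For all $\delta_1,\bar\delta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently small $\delta_2>0$. There are a network, a horizon and a two-task specification, with small-gain certificates of values $\delta_1$ and $\delta_2$, for which every distributed policy with violation probability at most $\bar\delta\delta_2$ has budget at least $c\log^2(1/\delta_2)$.*

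Together these theorems settle the order of growth in Problem 3.2.

**Corollary 5.3.** *For fixed $0<\delta_1<\bar\delta<1$,*
$$m^*(\delta_1,\bar\delta,\delta_2)=\Theta\big(\log^2(1/\delta_2)\big)\qquad\text{as }\delta_2\to0 .$$

**Theorem 5.4.** *Let a sequential specification have additive certificates of values $\delta_1,\dots,\delta_r$, each satisfying $\mathcal B+\psi T\le H\lambda$ on the state set for some common $H\ge1$. For $\eta\in(0,1/8]$ and $\beta\in(0,1)$, some distributed policy with budget $O(rH^4\eta^{-5}\log^2(rH/(\eta\beta)))$ has violation probability at most $\prod_l(\delta_l+8\eta)+\beta$.*

**Remark 5.5.** Consider any automaton whose initial task is known and has an additive certificate of value $\delta$, with $X_u$ containing every state that triggers a transition. Run Theorem 4.2, and hand over to the centralized mechanism at the alarm. Unless there is a miss, the closed loop coincides with the centralized one. The sum-product bound therefore increases by at most $\beta$, and centralized operation is used with probability at most $(1+7\eta)\delta$.

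## 6. Case Study: The Network of Theorem 5.2

The network repeatedly poses a threshold question about $n\asymp\log(1/\delta_2)$ private bits, and each answer costs $\Omega(n)$ broadcasts. Each round perturbs the normalized barrier by only about $n^{-1/2}$, so the network can sustain $\Omega(n)$ rounds.

Fix $p$ such that $1/p$ is an integer and $5p\le\delta_1$. Let $n$ be the largest multiple of $1/p$ with $p^{2n}\ge\delta_2$, and set
$$k=pn,\qquad \epsilon_0=(1-\bar\delta)/5,\qquad G=\lfloor\epsilon_0k/32\rfloor .$$

### 6.1. An Ideal Program

Each of $n$ *blocks* $g$ has two levels $a_g^1,a_g^2$, initially $2p$. In the *move* $(e,S)$, the blocks in $S$ give up all of level $e$, and the amount collected is shared equally among all $n$ blocks. Let $\zeta_{jg}$ be independent Bernoulli$(p)$ bits. *Generation* $j=1,\dots,G$ consists of two steps.

1. Perform $(1,\text{all})$, multiplying the share of block $g$ by $\zeta_{jg}/p$.
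2. For each set $C$ of $k$ blocks in turn, perform $(2,\text{all})$ and then $2/p$ moves $(2,C^c)$.

Level 2 has mean $2p$ after each move and never exceeds $2$. After the moves for $C$,
$$a_g^2=2-2(1-p)^{1+2/p}\ge3/2\qquad(g\in C).\tag{6.1}$$

Let $E_j$ be the event that the mean of level 1 lies in $[3p/2,5p/2]$ at the start of generations $1,\dots,j$. On $E_j$, level 1 is at most $5/2$ through generation $j$. Moreover, after step 1 of that generation,
$$a_g^1\ge3/2\qquad\text{whenever }\zeta_{jg}=1.\tag{6.2}$$

### 6.2. Realization as a Stochastic Hybrid Network

**Schedule.** Let $V$ be large. Each move has a *collection phase* of length $1/V$, then a *betting phase* of length $1/V$ if $e=1$, and then a *payout phase* of length $V$. Each generation ends with an idle phase of length $1$. The last generation ends at time $T_0$. Put $T=(T_0+2)/\delta_2$, and choose nonnegative Lipschitz functions of time as follows.

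- $\chi_g^e$ is supported in the collection phases in which block $g$ gives up level $e$, and has integral $V$ over each.
- $\chi\le1$ is supported in the betting phases, and equals $1$ outside a fraction $1/V$ of each.
- $\omega^1+\omega^2=1$, and $\omega^e=1$ in the collection phases for level $e$.
- $\omega^0\le1$ is supported in $[T_0,T_0+1]$ and has integral $1/2$.

Write $\mathsf s_M(x)=\min\{1,M-x\}$. Every subsystem has a clock $c\in[0,T+1]$ with $\dot c=\mathsf s_{T+1}(c)$, and evaluates the functions above at its clock.

**Subsystems.** Each block consists of $\ell$ *cells* and one *dealer*. There is also one *actuator*, so $N=n(\ell+1)+1$. Each subsystem has one mode, no diffusion term, and its own Poisson process.

A cell in block $g$ has states $a^1,a^2\in[0,4]$ and $u\in[0,M]$, and Poisson rate $r_{\rm c}$:
$$\begin{aligned}
\dot a^1&=\mathsf s_4(a^1)\big[y_g^1+\omega^0\,(q-y_g^1-y_g^2)_+\big]-\chi_g^1a^1,\\
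\dot a^2&=\mathsf s_4(a^2)\,y_g^2-\chi_g^2a^2,\\
du&=-Ru\,dt+\min\{(\chi_g^1a^1+\chi_g^2a^2)/r_{\rm c},\,M-u\}\,d\mathbb P .
\end{aligned}$$

Dealer $g$ has states $y_g^1,y_g^2\in[0,M]$ and Poisson rate $r_{\rm d}=V\log(1/p)$. With $\Phi=\frac{R}{n\ell}\max_{\text{cells }i}(u_i-8)_+$,
$$\begin{aligned}
dy_g^1&=\big[-y_g^1+\mathsf s_M(y_g^1)(\omega^1\Phi+r_{\rm d}\chi y_g^1)\big]dt-\chi y_g^1\,d\mathbb P,\\
\dot y_g^2&=-y_g^2+\mathsf s_M(y_g^2)\,\omega^2\Phi .
\end{aligned}$$

The actuator has the only control input, $\nu\in[0,1]$. It has state $q\in[0,Q]$ and Poisson rate $r_{\rm a}=(1-\delta_2)\delta_2/T$:
$$dq=(-q+Q\nu)\,dt-q\,d\mathbb P .$$
We call its Poisson points *faults*.

Initially $a^1=a^2=2p$ and all other variables vanish. The state boxes are invariant and the coefficients are Lipschitz on them. All cells of a block have the same levels, denoted $a_g^1,a_g^2$. The actuator does not affect the blocks before $T_0$.

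**Regions.** Let $\mathcal D$ consist of the end times of all moves and the time $T_0+1$. Let $\mathcal M$ consist of the end times of all generations and the interval $[T_0+2,T]$. These sets are closed and disjoint.

Put $q^*=(2M+2)e^{T_0+1}$. Choose a smooth $\varphi\ge0$ equal to $q^*+1$ on $\mathcal D$ and to $0$ on $\mathcal M$, and put $Q=q^*+1+\max|\varphi'|$. Let $X^0$ consist of the initial state. With $c$ denoting the actuator's clock, let
$$X^1=\{c\in\mathcal D,\ a^1+a^2\ge1\text{ in every cell}\},\qquad X^2=\{c\in\mathcal M,\ q\le q^*\}.$$
All three regions are closed product sets.

**Lemma 6.1.** *The parameters $V,r_{\rm c},\ell,R,M$ can be chosen so that the following holds. Set $\zeta_{jg}=1$ if dealer $g$ has no Poisson point in the $j$-th betting phase, and $\zeta_{jg}=0$ otherwise. With probability at least $1-\delta_2$, for every $j$ such that $E_j$ occurs, the levels at the end of each move of generation $j$ are within $1/4$ of the ideal levels.*

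**Lemma 6.2.** *With suitable output maps, $(X^0,X^1)$ has a small-gain certificate of value $\delta_1$ under $\nu=0$, and $(X^1,X^2)$ has one of value $\delta_2$ under $\nu=1$. Both also have the linear decay rate required in [NSZ, Theorem 3.8].*

**Remark 6.3.** The first certificate has a nonlinear gain, and the spectral radius of $\Lambda^{-1}\Delta$ is close to one. By the last sentence of Theorem 5.1, when $\bar\delta>\delta_1$ no family with a fixed small-gain margin can force an unbounded budget.

## 7. Conclusion

For two consecutive tasks, the product bound of compositional barrier synthesis can be attained, up to any fixed factor above one, with communication independent of the network size. The worst-case cost is of order $\log^2(1/\delta_2)$ broadcasts, and no distributed controller improves this order. We have not optimized constants, and we assume reliable broadcasts without delay. The optimal cost for linear gains, and the joint dependence on the margin and $\delta_2$, remain open.

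## 8. Appendix

**Proof (Lemma 4.1).** By independence, the continuous martingale parts of the $b_i$ are orthogonal, and no two subsystems jump together. The second-order and jump terms in Itô's formula therefore split into sums over $i$. The first-order term is nonpositive for nondecreasing functions of $Z$, since $Z$ has nonpositive drift.

(a) Let $Y=e^{\theta Z-W}$. Its drift divided by $Y$ is at most the sum over $i$ of
$$\frac{\theta^2s_i^2}{2}+\int_{z\le1/\theta}(e^{\theta z}-1-\theta z)J_i(dz)+\int_{z>1/\theta}(e^{\theta z-\lceil\theta z\rceil}-1-\theta z)J_i(dz)-2(1-e^{-1})\theta^2v_i .$$
Since $e^x-1-x\le x^2$ for $x\le1$, the first two terms total at most $\theta^2v_i$. The third term is nonpositive. Thus $Y$ is a local supermartingale.

Within an epoch, $W$ increases by less than $L$. A rise of $Z$ by $\eta$ therefore multiplies $Y$ by at least $e^{\theta\eta-L}=e^L$. Ville's inequality gives (a).

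(b) Let $F(x)=x-x^2/(4H)$ on $[0,2H]$, and $F(x)=H$ for $x>2H$. For $0\le x\le H$ and $z\ge-x$, the remainder $F(x+z)-F(x)-F'(x)z$ equals $-z^2/(4H)$ if $x+z\le2H$, and is at most $-z/4$ otherwise. The first case includes all $z\le1/\theta$. Before $\tau$, the drift of $F(Z)$ is thus at most $-A/(4H)$, where
$$A=\sum_i\Big(v_i+\int_{z>1/\theta}\min\{z^2,z\}\,J_i(dz)\Big).$$
For $z>1/\theta$ we have $\lceil\theta z\rceil\le2\theta^2\min\{z^2,z\}$, so the drift of $W$ is at most $2\theta^2A$.

Hence $F(Z)+W/(8H\theta^2)$, stopped at $\tau$, is a nonnegative local supermartingale, and $\mathbb EW(\tau)\le8H\theta^2Z(0)$. Each completed epoch uses weight at least $L$, and $8H\theta^2/L\le\eta K/H$.

(c) The sum of all draws is Poisson with mean $DZ$. For $Z\le H$, apply (2.1) with $x=\eta D$, noting that $\eta^2D/(2(H+\eta))\ge L$. For $Z>H$, use stochastic monotonicity in the mean. ∎

**Proof (Theorem 4.2).** If $(1+7\eta)\delta\ge1$, raise the alarm at time $0$. Otherwise $\delta\le1-\eta$. Take $H=1$ and the least $L$ with $3Ke^{-L}\le\beta$, so that $L=O(\log(1/(\eta\beta)))$.

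Poll at each $t_k$ with $k\ge1$. Raise the alarm if the result is at least $1-2\eta$, or if $k=K$. The budget is $K(L+\lceil D\rceil)=O(\eta^{-5}L^2)$. For the analysis, let the feedback and the ticks continue after the alarm.

*Misses.* Outside an event of probability $3Ke^{-L}$, all polls are accurate and Lemma 4.1(a) holds at $t_0,\dots,t_{K-1}$. Suppose then that $Z(t)\ge1$ for some $t\in[t_k,t_{k+1})$ with $k<K$. It follows that $Z(t_k)>1-\eta$. So $k\ge1$, and the poll at $t_k\le t$ triggers the alarm. There is no miss.

*Alarms.* By Ville's inequality, $Z$ reaches $1-3\eta$ with probability at most $\delta/(1-3\eta)$. If it does not, an alarm requires either $K$ completed epochs or an inaccurate poll by time $\tau$. By Lemma 4.1(b), the first event has probability at most $\eta\delta$. By (b) and (c), the second has probability at most $2e^{-L}\eta K\delta\le\eta\delta$. Finally, $(1-3\eta)^{-1}+2\eta\le1+7\eta$. ∎

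**Proof (Theorem 4.3).** Put $\pi_i=\mu_i\lambda_i/\lambda$. A subsystem with $\pi_i>0$ raises a *flag* when $\mathcal B_i\ge\lambda_i$ and lowers it when $\mathcal B_i\le(1-\eta)\lambda_i$. Let $U_i$ count its raisings in $[0,T]$, and let
$$A_i(t)=\int_0^t\Big(\sum_j\hat\delta_{ij}\hat\gamma_j(\mathcal B_j)+\psi_i\Big)ds .$$
Summing (2.2) with weights $\mu_i$ and applying Dynkin's formula with localization gives
$$(1-\varrho)\,\mathbb E\int_0^T\sum_i\mu_i\hat\lambda_i\hat\gamma_i(\mathcal B_i)\,dt\le\lambda\delta .$$
Hence $\sum_i\mu_i(\gamma_i+\mathbb EA_i(T))\le\lambda\delta/(1-\varrho)$.

Apply optional stopping to $\mathcal B_i-A_i$ on each period in which the flag is down, and add the inequalities for the first $k$ periods:
$$\lambda_i\,\mathbb E(U_i\wedge k)\le\gamma_i+(1-\eta)\lambda_i\,\mathbb E(U_i\wedge k)+\mathbb EA_i(T).$$
Letting $k\to\infty$ yields $\sum_i\pi_i\mathbb EU_i\le\bar U:=\delta/(\eta(1-\varrho))$.

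Sample $d$ committee members independently from $\pi$. They broadcast their flag changes. Raise the alarm when all their flags are up, or when $m$ broadcasts have been used. All flags are up in $X_u$, so there is no miss. The budget is exhausted with probability at most $2d\bar U/m$.

While $Z<(1-\eta)^2$, the flagged subsystems have $\pi$-mass at most $1-\eta$. Condition on the network path and take a union bound over the raising that completes the committee. The alarm probability is then at most
$$\frac{\delta}{(1-\eta)^2}+d(1-\eta)^{d-1}\bar U+\frac{2d\bar U}{m}.$$
Choose the least $d\ge1$ with $d(1-\eta)^{d-1}\le\eta^2(1-\varrho)$, and $m=\lceil2d/(\eta^2(1-\varrho))\rceil$. The display is at most $(1+5\eta)\delta$, and $m$ has the stated order. ∎

**Proof (Theorem 5.1).** Run the first feedback with the protocol of Theorem 4.2, taking $\beta=\eta\delta_1\delta_2$. Switch permanently to the second feedback at the alarm.

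Unless there is a miss, the alarm has been raised by the first visit to $X^1$. The second certificate then bounds the conditional probability of reaching $X^2$ by $\delta_2$. The violation probability is at most $\beta+(1+7\eta)\delta_1\delta_2$. The same argument applies with Theorem 4.3. ∎

**Proof (Theorem 5.4).** Take the least $L$ with $6Ke^{-L}\le\min\{\eta,\beta/r\}$. Stage $l$ uses the $l$-th certificate and ends at an alarm, after which the next stage starts. If $\delta_l+8\eta\ge1$, the alarm is immediate.

Otherwise, restart the epochs, and at each $t_k$ poll first the left limits $b_i(t_k-)$ and then the values $b_i(t_k)$. Raise the alarm at $t_K$, or as soon as a result at most $\delta_l+2\eta$ has been followed by a result at least $1-2\eta$. A stage uses at most $K(L+2\lceil HD\rceil)$ broadcasts, which gives the stated budget.

*Alarms.* Condition on the start of the stage. Since $Z\le H$, all $K$ epochs are completed with probability at most $\eta$. Some poll is inaccurate with probability at most $4Ke^{-L}\le\eta$. Any other alarm requires $Z$ to be below $\delta_l+3\eta$ and later above $1-3\eta$. The probability $x$ of this satisfies $(1-3\eta)x\le\delta_l+3\eta$, so $x\le\delta_l+6\eta$. Thus the stage ends by time $T$ with conditional probability at most $\delta_l+8\eta$.

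*Misses.* Let $\sigma$ be the first visit to $X^{l-1}$ during the stage. Outside an event of probability $6Ke^{-L}$, all polls are accurate and Lemma 4.1(a) holds at $\sigma,t_0,\dots,t_{K-1}$. Then $Z<\delta_l+\eta$ from $\sigma$ to the end of its epoch, and the next left-limit poll returns at most $\delta_l+2\eta$. If $X^l$ is visited later, the epoch of that visit starts with $Z>1-\eta$. The alarm is therefore raised no later than the visit.

By induction, outside an event of probability $\beta$, stage $l$ ends no later than the completion of the visits to $X^1,\dots,X^l$. A violation then requires all $r$ alarms. Multiplying their conditional probabilities finishes the proof. ∎

**Proof (Lemma 6.1).** The bits are independent and Bernoulli$(p)$, because $e^{-r_{\rm d}/V}=p$. First remove the cutoffs involving $M$. The resulting solution is almost surely bounded on $[0,T_0]$. We can therefore choose $M$ last, so that restoring the cutoffs changes the solution with arbitrarily small probability.

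*Step 1: averaged dynamics.* Put $U_g=\chi_g^1a_g^1+\chi_g^2a_g^2$, and replace $\Phi$ by $\bar\Phi=n^{-1}\sum_gU_g$. The total $\sum_g(a_g^e+y_g^e)$ can increase only in betting phases, by a factor at most $1/p$ in each. It is thus bounded independently of $V$. As $V\to\infty$, the phases behave as follows.

- A collection phase divides the relevant levels equally among the dealers, with error $O(1/V+e^{-V})$.
- A betting phase multiplies $y_g^1$ by a factor tending to $1/p$ if $\zeta_{jg}=1$. If $\zeta_{jg}=0$, it sets $y_g^1$ to zero, unless a Poisson point falls where $\chi<1$. That exception has probability $O(1/V)$.
- A payout phase transfers $y_g^e$ to $a_g^e$, with error $O(e^{-V})$. Saturation is inactive, since the ideal levels are at most $5/2<3$ on $E_j$.

There are finitely many moves. For large $V$, the averaged system therefore satisfies the conclusion with tolerance $1/8$ and probability at least $1-\delta_2/3$. Fix such a $V$. Then $U_g\le U^*$ for a constant independent of $r_{\rm c},\ell,R$.

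*Step 2: actual dynamics.* An isolated jump of $u$ of size $s$ contributes $\phi(s)/(n\ell)$ to $\int\Phi$, where
$$\phi(s)=\int_0^\infty R(se^{-Rt}-8)_+\,dt=\begin{cases}s-8-8\log(s/8),&s\ge8,\\0,&s<8.\end{cases}$$
As $R\to\infty$, with probability tending to one, all Poisson points of cells in $[0,T_0]$ are at least $R^{-1/2}$ apart. Each pulse then decays by a factor $e^{-\sqrt R}$ before the next arrives. Uniformly in $t\le T_0$,
$$\int_0^t\Phi\,ds=\frac1{n\ell}\sum_g\sum_{\text{cells }i\text{ of }g}\int_0^t\phi(U_g/r_{\rm c})\,d\mathbb P_i+O\Big(\frac{U^*}{r_{\rm c}n\ell}\Big)+o(1).$$

The compensator of the normalized sum is $n^{-1}\sum_g\int_0^tr_{\rm c}\phi(U_g/r_{\rm c})\,ds$. Its martingale part has variance at most $T_0(U^*)^2/(r_{\rm c}n\ell)$. Moreover, $r_{\rm c}\phi(x/r_{\rm c})\to x$ uniformly on $[0,U^*]$ as $r_{\rm c}\to0$. Choose $r_{\rm c}$ small, then $\ell$ large, then $R$ large. Doob's inequality makes
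$$\sup_{t\le T_0}\Big|\int_0^t(\Phi-\bar\Phi)\,ds\Big|$$
arbitrarily small in probability, where $\bar\Phi$ is evaluated along the actual solution.

Integration by parts gives the same conclusion with the factor $\omega^e$ inserted. The remaining coefficients of the equations for $(a,y)$ are locally Lipschitz and do not depend on $r_{\rm c},\ell,R$. The dealers' jump maps are contractions. Couple the actual and averaged systems through the same dealer Poisson points. Gronwall's inequality then keeps them within $1/8$ of each other with probability at least $1-\delta_2/3$. Finally, choose $M$. ∎

**Proof (Lemma 6.2).** *First task.* Define the following quantities.

| Subsystem | $B_i$ | $o_i$ | $g_i(s)$ | $c_i$ | $\mu_i$ | $\lambda_i$ |
|---|---|---|---|---|---|---|
| cell | $a^1+a^2+u$ | $u$ | $R(s-8)_+$ | $1$ | $1/\ell$ | $1$ |
| dealer | $y^1+y^2$ | $y^1+y^2$ | $s$ | $1/(n\ell)$ | $1$ | $0$ |
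| actuator | $q$ | $q$ | $s$ | $0$ | $n$ | $0$ |

A cell is fed by its dealer and the actuator, and a dealer is fed by all cells. In particular, all in-neighbors of a subsystem share the same function $g_j$. Since $u\ge B_i-8$ in a cell, the dynamics with $\nu=0$ give
$$\mathcal GB_i\le-g_i(B_i)+c_i\max_{j\to i}g_j(o_j).\tag{8.1}$$
This holds for all states of $i$ and its neighbors, including unsynchronized clocks. An empty maximum is zero.

For $j\to i$, let $h_{ji}$ consist of the variables of $j$ used by $i$, together with the extra coordinate $Ne^{\Gamma o_j}$. This coordinate does not affect the dynamics. Take the internal input sets to be the products of the output ranges. Let $\alpha(s)=\log(1+s)/(2\Gamma)$.

Given $\varepsilon>0$, compactness and $o_i\le B_i$ show that, for large $\Gamma$,
$$\alpha(\|h_i\|^2)\le B_i+\varepsilon,\qquad \alpha\big(\|w_i\|^2/(N-1)\big)\ge o_j\quad(j\to i).$$
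Set $\mathcal B_i=B_i+\varepsilon$, $\alpha_i=\alpha$, and
$$\hat\gamma_i(s)=g_i(s)+\varepsilon s,\qquad\kappa_i=(1+\varepsilon)\hat\gamma_i,\qquad\rho_{\mathrm{int},i}(s)=c_i\,\hat\gamma_j\big(\alpha(s/(N-1))\big)\quad(j\to i).$$
For the actuator, take $\rho_{\mathrm{int},i}=0$. Let $\gamma_i$ be the initial value of $\mathcal B_i$.

Condition (C1) holds. By (8.1) and compactness, (C2) holds with $\psi_i=O(\varepsilon)$, where the constant depends on the fixed dynamics. Condition (C3) holds with $\hat\lambda_i=1+\varepsilon$ and $\hat\delta_{ij}=c_i$ for $j\to i$. The table gives $\mu^\top\Delta=\mu^\top$, which proves (C4).

Summing (2.2) gives $\mathcal G\mathcal B\le-\varepsilon^2\mathcal B+\psi$. Also $\lambda=n$, and $(\gamma+\psi T)/\lambda=4p+O(\varepsilon)\le\delta_1$ for small $\varepsilon$.

*Second task.* Choose a smooth nonincreasing function $F$ equal to $1$ on $(-\infty,q^*]$ and to $0$ on $[q^*+1,\infty)$. Put $B=F(q+\varphi(c))$ for the actuator and $B=0$ for all other subsystems. The actuator's function equals $0$ on $X^1$ and $1$ on $X^2$.

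Where $F'\ne0$ we have $q\le q^*+1$, so the choice of $Q$ gives $Q-q+\varphi'(c)\dot c\ge0$. Hence $\mathcal GB\le r_{\rm a}$ under $\nu=1$.

Add $\varepsilon$ to every local function. Take $\mu_i=1$, $\hat\gamma_i(s)=s$, $\kappa_i(s)=\varepsilon s$, $\rho_{\mathrm{int},i}=0$, and linear $\alpha_i$ of sufficiently small slope. Conditions (C1)–(C4) hold with $\Delta=0$, and the value is $r_{\rm a}T+O(\varepsilon)\le\delta_2$ for small $\varepsilon$. ∎

**Proof (Theorem 5.2).** Use the network of Section 6. Consider a policy with budget $m$ and violation probability at most $\bar\delta\delta_2$.

Let $\Omega_0$ be the event that no fault occurs by time $T_0+2$, and write $\Pr_0=\Pr(\,\cdot\mid\Omega_0)$. Since $\Pr(\Omega_0)\ge1-\delta_2$, for small $\delta_2$ we have
$$\Pr\nolimits_0(\text{violation})\le2\delta_2.\tag{8.2}$$
This conditioning does not change the law of the blocks on $[0,T_0]$.

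*Step 1: the actuator cannot intervene too often.* Let $A$ be the event that $q>q^*$ at the end of some generation. On $A\cap\Omega_0$ we have $q\ge2M+2$ throughout $[T_0,T_0+1]$. The term containing $\omega^0$ then raises every cell to $a^1\ge1$, so the network is in $X^1$ at time $T_0+1$. Any fault in $[T_0+2,T]$ completes a violation. Thus
$$\bar\delta\delta_2\ge(1-\delta_2)\Pr\nolimits_0(A)\big(1-e^{-(1-\delta_2)^2\delta_2}\big)\ge(1-\delta_2)^4\delta_2\Pr\nolimits_0(A).$$
For small $\delta_2$, it follows that
$$\Pr\nolimits_0(A^c)\ge4\epsilon_0.\tag{8.3}$$

*Step 2: the program lasts $G$ generations.* In generation $j$, the ideal mean of level 1 is multiplied by $k^{-1}\sum_g\zeta_{jg}$. These factors are independent, with mean $1$ and second moment at most $1+1/k$. Doob's inequality gives
$$\Pr\nolimits_0(E_G^c)\le16(e^{G/k}-1)\le32G/k\le\epsilon_0.\tag{8.4}$$

*Step 3: simulation by bit queries.* Represent a dealer's Poisson points in each betting phase by its bit and an independent sample conditioned to be nonempty. The sample is used only if the bit is zero. Fix all randomness except the bits, including the policy's randomness.

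Let window $j$ run from the start of the $j$-th betting phase to the end of generation $j$. Reveal all earlier bits at its start. Within this window every $\chi_g^1$ vanishes, so the variables $(a^2,y^2,u)$ do not depend on the current bits. The pair $(a_g^1,y_g^1)$ depends only on $\zeta_{jg}$ among them. Given the broadcast history, the observations of a subsystem in block $g$ are therefore determined by $\zeta_{jg}$. The actuator's observations are determined without any current bit.

Simulate the window as follows. Given the history, compute each subsystem's proposed next broadcast. For an unqueried block, compute the proposals under both values of its bit. Select the earliest proposal, breaking ties by subsystem index, and stop if it lies after the window.

If the proposal does not belong to an unqueried block, it is the next actual broadcast. Otherwise, query that block's bit. With conditional probability at least $\min\{p,1-p\}=p$, the bit has the value assumed by the proposal, which is then the next actual broadcast. In the other case, discard the proposals made under the wrong value. Repeat until the window ends.

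Let $I_j$ be the number of queries in window $j$. Distinct successful queries produce distinct broadcasts, so
$$p\,\mathbb E_0\sum_{j=1}^GI_j\le m.\tag{8.5}$$
The queried bits determine the history and the actuator's path through the end of the window. Conditional on the simulation, the unqueried bits remain independent and Bernoulli$(p)$.

*Step 4: each generation needs many queries.* Let $F_j$ be the event that $E_j$ holds, $I_j\le k$, and $q\le q^*$ at the end of generation $j$. It is determined by the simulation through window $j$. Conditional on $F_j$, all unqueried bits of that window equal one with probability at least $p^n$.

In that case, the blocks with zero bits lie in some set $C$ of size $k$. By (6.1) and (6.2), every block has an ideal level of at least $3/2$ after the moves for $C$. Unless the approximation in Lemma 6.1 fails, the network then visits $X^1$. It visits $X^2$ at the end of the generation. By (8.2),
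$$p^n\Pr\nolimits_0(F_j)\le2\delta_2+\delta_2\le3p^{2n}.$$
Hence $\sum_j\Pr_0(F_j)\le3Gp^n\le\epsilon_0$ for small $\delta_2$.

*Step 5: counting.* On $A^c\cap E_G$, either some $F_j$ occurs or $\sum_jI_j>kG$. Combining (8.3)–(8.5) with Markov's inequality yields
$$4\epsilon_0\le\epsilon_0+\epsilon_0+\frac{m}{pkG},$$
so $m\ge2\epsilon_0pkG$. As $\delta_2\to0$, we have $k=pn$, $G\sim\epsilon_0pn/32$, and $n\sim\log(1/\delta_2)/(2\log(1/p))$. Therefore $m\ge c\log^2(1/\delta_2)$, where $c>0$ depends only on $\delta_1$ and $\bar\delta$. ∎
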